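# Nearly Optimal Diagonal Schur Complement Approximations for the Double Saddle Point Problem of Poisson Control

Claude

*Autonomous unpublished manuscript*

**Abstract.** The inexact generalized shift-splitting preconditioners of Ahmad and Khatun replace a Schur complement by a diagonal matrix. In this paper, we study how few GMRES iterations such a replacement can give for the Poisson control problem on the unit square, with bilinear elements on an $N\times N$ grid and a fixed regularization parameter $0<\nu\le1$. Iterations are counted in exact arithmetic for the worst right-hand side. No diagonal scaling brings the condition number of the Schur complement below order $N^4$, and the standard bounds allow order $N^2$ iterations. We prove that, for the fully relaxed preconditioner, a fixed periodic *complex* diagonal reaches the tolerance $\varepsilon$ in $O(N\log(N/\varepsilon))$ iterations whenever its period divides $N$. This is optimal up to logarithms among diagonals whose entries and inverse entries are polynomially bounded, since all of them need $\Omega(N/\log N)$ iterations. Every fixed real, reflection-symmetric periodic diagonal needs $\Omega(N^{3/2})$ iterations. The complex diagonal is obtained by a degree argument, and its period is not estimated.

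## 1 Introduction

Let $A\in\mathbb R^{n\times n}$, $B\in\mathbb R^{m\times n}$, $C\in\mathbb R^{l\times m}$ and $D\in\mathbb R^{l\times l}$. The associated double saddle point problem (DSPP) is

$$\mathcal B\mathbf u:=\begin{bmatrix}A&0&B^T\\0&D&C\\-B&-C^T&0\end{bmatrix}\mathbf u=\mathbf b. \tag{1.1}$$

Such systems arise in fluid dynamics and in PDE-constrained optimization; see [4]. We consider the Poisson control problem [14] on the unit square with Dirichlet conditions, discretized by bilinear elements of width $h=1/N$. Here $n=l=m=(N-1)^2$ and

$$A=\nu M,\qquad B=K,\qquad C=-M,\qquad D=M,$$

where $M$ and $K$ are the mass and stiffness matrices and $0<\nu\le1$ is fixed. The Schur complement $S=\nu^{-1}KM^{-1}K+M$ is a dense discretization of a fourth-order operator.

Ahmad and Khatun [1] introduced the generalized shift-splitting (GSS) preconditioner for (1.1) and two relaxed variants, RGSS-I and RGSS-II. Each requires a solve with a shifted Schur complement. To avoid this solve, they also proposed inexact forms

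$$\widetilde{\mathcal P}=\begin{bmatrix}I&0\\-\omega\mathbf B\widehat{\mathbf A}^{-1}&I\end{bmatrix}\begin{bmatrix}\widehat{\mathbf A}&0\\0&\Delta\end{bmatrix}\begin{bmatrix}I&\omega\widehat{\mathbf A}^{-1}\mathbf B^T\\0&I\end{bmatrix}, \tag{1.2}$$

where $\mathbf B=[B\ \ C^T]$ and $\widehat{\mathbf A}=\operatorname{diag}(\alpha P+\omega A,\ \beta Q+\omega D)$. RGSS-I has $\alpha=0$, and RGSS-II has $\alpha=\beta=0$. For Poisson control they take $P=A$, $Q=CC^T$ and a *diagonal* matrix $\Delta$, and they report two iterations on three grids. Their iteration bound [1, Theorem 5.3] states that GMRES [16] with RGSS-II terminates within $m+1$ steps. The same argument applies to the inexact form. We ask how far this bound can be lowered by the choice of the diagonal $\Delta$.

Diagonal preconditioners have mostly been judged by the condition number. Forsythe and Straus [7] and van der Sluis [17] gave conditions under which equilibration is optimal or nearly optimal. Greenbaum and Rodrigue [10] and Qu et al. [13] computed optimal scalings. By this criterion nothing can be gained here, because the condition number remains at least of order $N^4$ (Proposition 2.1).

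In the other direction, it is well known that a method using only local operations needs order $N$ steps to carry information across the grid; see Rüde [15] for a recent study. Mesh-independent preconditioners for Poisson control, such as that of Pearson and Wathen [12], use nonlocal elliptic solves.

We show that the locality limit can be attained up to a logarithm. We are not aware of an earlier example in which a diagonal scaling lowers the exponent of the iteration count for a constant-coefficient elliptic problem. The main contributions are as follows.

- There is a fixed periodic complex diagonal for which inexact RGSS-II reaches the tolerance $\varepsilon$ in $O(N\log(N/\varepsilon))$ iterations, for all $N$ divisible by the period (Theorems 3.1 and 4.1). For a fixed tolerance this is $O(\sqrt m\log m)$.
- If $\Gamma^{-1}\le|\Delta_{pp}|\le\Gamma$, then all three inexact preconditioners, with fixed parameters, need $\Omega(N/\log(N\Gamma))$ iterations in the worst case (Theorem 5.1).
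- With any fixed real, reflection-symmetric periodic diagonal whose period divides $N$, inexact RGSS-II needs $\Omega(N^{3/2})$ iterations in the worst case (Theorem 5.2). This includes constant and indefinite diagonals.

The idea is to share the fourth-order zero of the symbol of $S$ among four eigenvalues, each of size $|\xi|$ at frequency $\xi$. We arrange that all four leave the origin along one line, and that the rest of the spectrum does not enclose the origin.

The paper is organized as follows. Section 2 collects properties of periodic diagonals. Section 3 constructs the proposed diagonal, and Section 4 analyzes the convergence of GMRES. Section 5 proves the lower bounds, and Section 6 concludes.

**Notation.** We keep $P=A$ and $Q=CC^T$. Dividing (1.2) by $\omega$ only rescales $\alpha$, $\beta$ and $\Delta$, so we set $\omega=1$. Put $\mathcal T=\mathcal B\widetilde{\mathcal P}^{-1}$. We write $\mathrm{IT}(\varepsilon)$ for the least number of steps after which right-preconditioned GMRES, started from zero, has relative residual at most $\varepsilon$ for every real $\mathbf b$. If an iterate is complex, taking its real part does not increase the residual.

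Norms are Euclidean, and $\kappa(X)=\|X\|\|X^{-1}\|$. The symbols $\lesssim$, $\gtrsim$ and $\asymp$ hide constants independent of $N$. In Section 3 they hide constants independent of the period $L$, and $\widetilde O$ also hides powers of $\log L$. For a polynomial $F$, we denote by $\bar F$ the polynomial with conjugate coefficients.

## 2 Properties of the Schur complement and of periodic diagonals

Index the interior nodes by $p\in\{1,\dots,N-1\}^2$. Extend each vector to a function on $\mathbb Z^2$ that is odd and $2N$-periodic in each variable. Then $M$ and $K$ act as convolutions with symbols $h^2\mu$ and $\varkappa$, where

$$\mu(\xi)=\tfrac19(2+\cos\xi_1)(2+\cos\xi_2),\qquad \varkappa(\xi)=\mu(\xi)\sum_{j=1}^2\frac{6(1-\cos\xi_j)}{2+\cos\xi_j}.$$

Hence $\nu h^2S$ has the symbol $s_h=s+\nu h^4\mu$, where $s=\varkappa^2/\mu$. The function $s$ is analytic, even in each variable and positive on $\mathbb R^2\setminus2\pi\mathbb Z^2$. Near zero, $s(\xi)=|\xi|^4+O(|\xi|^6)$.

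For $\alpha=\beta=0$, let $\mathbf L$ be the first factor in (1.2). Replacing $\Delta$ by $S$ in (1.2) gives $\mathcal B$, and therefore

$$\mathcal T=\mathbf L\operatorname{diag}(I,\ S\Delta^{-1})\,\mathbf L^{-1},\qquad \kappa(\mathbf L)\lesssim N^4. \tag{2.1}$$

**Proposition 2.1.** *Every nonsingular complex diagonal matrix $\Delta$ satisfies $\kappa(S\Delta^{-1})\gtrsim N^4$.*

*Proof.* Let $p$ minimize $|\Delta_{pp}|$. Then $\|S\Delta^{-1}\|\ge S_{pp}/|\Delta_{pp}|$ and $\|\Delta S^{-1}\|\ge|\Delta_{pp}|\,\|S^{-1}\|$. We have $S_{pp}\ge\|Ke_p\|^2/(\nu\|M\|)\gtrsim N^2$, and the frequency $(\pi h,\pi h)$ gives $\|S^{-1}\|\gtrsim N^2$. ∎

A *pattern of period $L$* is a function $d:\mathbb Z^2\to\mathbb C$ that is even and $L$-periodic in each variable. We also write $d$ for multiplication by $d$, and $\langle d\rangle$ for its mean. If $d$ has no zeros and $L$ divides $N$, we put

$$\Delta_d=(\nu h^2)^{-1}\operatorname{diag}(d(p)).$$

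Multiplication by $d$ is compatible with the odd extension.

The *fiber* at $\xi$ is the space of functions $e^{i\xi\cdot p}v(p)$ with $v$ of period $L$. Convolution with symbol $s$ acts on $v$ by a matrix $S(\xi)$ of order $L^2$. Its eigenvectors are $e^{iq\cdot p}$ and its eigenvalues are $s(\xi+q)$, where $q\in(2\pi/L)\mathbb Z^2$ is taken modulo $2\pi$. The $2N$-periodic functions are the orthogonal sum of the fibers with

$$\xi\in\pi h\mathbb Z^2\cap[-\pi/L,\pi/L)^2. \tag{2.2}$$

Define

$$\mathcal D(\xi,t)=\det\big(S(\xi)+td\big).$$

If $d$ has no zeros, the roots in $t$ are the eigenvalues of $-d^{-1}S(\xi)$.

**Lemma 2.1.** *Near $(\xi,t)=(0,0)$ we have $\mathcal D=u\,\mathcal E$, where $u$ is analytic, $u(0,0)>0$, and*

$$\mathcal E(\xi,t)=s(\xi)+\langle d\rangle t-t^2c(\xi,t).$$

*The function $c$ is analytic and even in $\xi_1$ and in $\xi_2$. If $s$ is replaced by $s_h$, the same holds with $c_h=c+O(h^4)$. If $d$ is real, then $c_h$ is real for real arguments, and $c(0,0)>0$ unless $d$ is constant.*

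*Proof.* Write $S(\xi)+td$ in the Fourier basis. The principal submatrix belonging to $q\ne0$ is positive definite at the origin. Let $u$ be its determinant and $\mathcal E$ its Schur complement. Evenness follows from the reflection symmetries. Finally, $c(0,0)=\sum_{q\ne0}\hat d(q)\hat d(-q)/s(q)$, where $\hat d(q)$ are the Fourier coefficients of $d$. ∎

We call $d$ *tuned* if $\mathcal D(0,t)=O(t^4)$. In that case $\langle d\rangle=0$ and $c(0,t)=O(t^2)$, so that

$$\mathcal E(\xi,t)=|\xi|^4+(a_1\xi_1^2+a_2\xi_2^2)t^2+a_0t^4+O\big((|\xi|+|t|)^5\big). \tag{2.3}$$

In particular, $\mathcal D$ vanishes to order four in $(\xi,t)$ jointly. A tuned pattern is called *admissible* if the following two conditions hold.

- **(A1)** The numbers $a_0,a_1,a_2$ are real and positive, and $\min(a_1,a_2)^2>8a_0$.
- **(A2)** For some $\vartheta$ with $|\vartheta|\le\pi/16$, we have $\mathcal D(\xi,re^{i\vartheta})\ne0$ for all real $\xi$ and all $r>0$.

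## 3 Construction of the proposed diagonal

This section shows that admissible patterns without zeros exist. We place two small clusters of nodes in a large period cell. At large distances each cluster acts as a point scatterer, as in Foldy's method [6]. Its response can be prescribed by the argument that Friedland [8] used for the multiplicative inverse eigenvalue problem. The two clusters carry conjugate values, a device familiar from $\mathcal{PT}$-symmetric operators [3].

Let $L$ be large and even, $\delta=(\delta_0,\dots,\delta_5)\in\mathbb C^6$ and $\eta\ge0$. Define the pattern $d_{\delta,\eta}$ by

$$d(j,0)=\delta_{|j|},\qquad d(L/2+j,\,L/2)=\overline{\delta_{|j|}}\qquad(|j|\le5),$$

and $d=\eta$ at all other nodes of the period cell. The conjugate of $d$ is a translate of $d$. For real $\xi$, the matrix $S(\xi)$ is Hermitian and commutes with translations. Hence

$$\mathcal D(\xi,t)\ \text{is real for real }\xi\text{ and }t. \tag{3.1}$$

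### 3.1 Reduction to the clusters

On each cluster we describe a vector $(v_j)_{|j|\le5}$ by the coordinates

$$v_0,\qquad\Big(\tfrac12(v_j+v_{-j})-v_0\Big)_{j=1}^5,\qquad\Big(\tfrac12(v_j-v_{-j})\Big)_{j=1}^5,$$

which we call types $0$, $e$ and $o$. Types $0$ and $e$ together are the *even* coordinates. The quadratic form $\sum_j\delta_{|j|}v_j^2$ has a block diagonal matrix $\operatorname{diag}(\delta_{\rm ev},\delta_{\rm od})$ in these coordinates, with blocks of orders 6 and 5.

The vector $(e^{ijq_1})_j$ has the coordinates $\mathbf v_q=(1,\mathbf c(q),i\mathbf s(q))$, where

$$\mathbf c(q)=(\cos jq_1-1)_{j=1}^5,\qquad \mathbf s(q)=(\sin jq_1)_{j=1}^5.$$

Write $q=2\pi n/L$ and $\xi=k/L$. For $\iota\in\{0,1\}$, put

$$G^\iota=\frac2{L^2}\sum_{n_1+n_2\equiv\iota\ (2)}\frac{\mathbf v_q\mathbf v_q^*}{s(\xi+q)},\qquad \sigma_\iota(k)=\Big(2\sum_{n_1+n_2\equiv\iota\ (2)}|k+2\pi n|^{-4}\Big)^{-1}.$$

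The first sum is over $n$ modulo $L$, and the second is over $n\in\mathbb Z^2$. Both $\sigma_0$ and $\sigma_1$ extend analytically to a complex neighborhood of $0$, with $\sigma_0(k)=\frac12|k|^4+O(|k|^8)$. Let $\mathcal U$ be the union of $[-\pi,\pi]^2$ and a sufficiently small fixed complex ball about $0$.

**Lemma 3.1.** *Let $x=(1,2,3,4,5)^T$ and $\ell=(\log L)/(4\pi)$. There are real matrices $E$ and $E'$, independent of $L$ and $\iota$, with $E$ positive definite, such that uniformly for $k\in\mathcal U$ the blocks of $G=G^\iota$ satisfy*

$$L^2G_{00}^{-1}=\sigma_\iota(k)+o(1),\qquad G_{e0},\,G_{0e}^T=\widetilde O(1),\qquad G_{o0},\,G_{0o}^T=O(L)\,x+O(1),$$

$$G_{ee}=E+\widetilde O(L^{-2}),\qquad G_{eo},\,G_{oe}=\widetilde O(L^{-1}),\qquad G_{oo}=E'+(\ell+O(1))\,xx^T+\widetilde O(L^{-2}).$$

*Here the coefficients of $x$ and $xx^T$ are scalars.*

*Proof.* Take $q\in[-\pi,\pi]^2$. The term $q=0$ contributes only to $G_{00}$. For $q\ne0$, the derivatives of order $j\le2$ of $1/s$ are $O(|q|^{-4-j})$ on the segment from $q$ to $q+\xi$. Moreover, $L^{-2}\sum_{q\ne0}|q|^{-a}$ is $O(1)$ for $a=1$, $O(\log L)$ for $a=2$, and $O(L)$ for $a=3$.

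The estimate for $G_{00}^{-1}$ follows by dominated convergence. The other two estimates in the first line follow from $\mathbf c(q)=O(|q|^2)$ and $\mathbf s(q)=x\sin q_1+O(|q|^3)$.

The blocks $G_{eo}$ and $G_{oe}$ vanish at $\xi=0$, by the symmetry $q\mapsto-q$. Their first derivatives in $\xi$ are $O(\log L)$, which gives their estimate.

By the same symmetry, the gradient of $G_{ee}$ vanishes at $\xi=0$. Its second derivatives are $O(\log L)$, so it suffices to consider $\xi=0$. There $G_{ee}$ is a midpoint sum, over a tiling of the torus by rotated squares, for

$$E=\frac1{4\pi^2}\int_{[-\pi,\pi]^2}\frac{\mathbf c(q)\mathbf c(q)^T}{s(q)}\,dq .$$

The integrand is bounded and its second derivatives are $O(|q|^{-2})$. The quadrature error is thus $O(L^{-2}\log L)$. The matrix $E$ is positive definite because the components of $\mathbf c$ are linearly independent.

The function $\mathbf s\mathbf s^T-xx^T\sin^2q_1$ is even and vanishes to order four at $0$. The argument for $G_{ee}$ applies to it and defines $E'$. The remaining part of $G_{oo}$ is $xx^T$ times $2L^{-2}\sum\sin^2q_1/s(\xi+q)$. By the bound with $a=3$, this sum differs by $O(1)$ from

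$$\frac1{4\pi^2}\int_{1/L\le|q|\le1}\frac{q_1^2}{|q|^4}\,dq=\ell .\qquad∎$$

For two matrices of equal size, write

$$[X^0,X^1]=\frac12\begin{bmatrix}X^0+X^1&X^0-X^1\\X^0-X^1&X^0+X^1\end{bmatrix}.$$

This operation respects products, and $[X,X]=\operatorname{diag}(X,X)$. We order the 22 coordinates of the two clusters by type. Let $d_{\rm ev}$ be the direct sum of $\delta_{\rm ev}$ and $\bar\delta_{\rm ev}$ in this ordering, and define $d_{\rm od}$ likewise.

**Lemma 3.2.** *Let $\eta=0$, let $\delta$ lie in a fixed bounded set, and let $k\in\mathcal U$. Then $\mathcal D(k/L,t)=u_0(k)\det\mathcal M$, where $u_0$ has no zeros, is analytic near $0$, and has $u_0(0)>0$. Here*

$$\mathcal M=\operatorname{diag}(\mathcal M_{\rm ev},\mathcal M_{\rm od})+t\mathcal R,$$

$$\mathcal M_{\rm ev}=\operatorname{diag}(L^{-2}\Sigma_L,\ I_{10})+t\operatorname{diag}(I_2,E,E)\,d_{\rm ev},$$

$$\mathcal M_{\rm od}=I_{10}+t\big(I_2\otimes(E'+\ell xx^T)+\Xi\otimes xx^T\big)d_{\rm od},$$

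*with $\Sigma_L=[\sigma_0,\sigma_1]+o(1)$ and a $2\times2$ matrix $\Xi=O(1)$. The even–even block of $\mathcal R$ is $\widetilde O(L^{-2})$, and its other blocks are $\widetilde O(L^{-1})$. The matrix $\mathcal M$ is analytic in $k$ near $0$.*

*Proof.* First suppose that $s(\xi)\ne0$. Since $e^{iq\cdot(L/2,L/2)}=(-1)^{n_1+n_2}$, the submatrix of $S(\xi)^{-1}$ on the clusters becomes $[G^0,G^1]$ in the new coordinates. Thus

$$\mathcal D=\det S(\xi)\,\det\big(I+t\,[G^0,G^1]\operatorname{diag}(d_{\rm ev},d_{\rm od})\big).$$

Eliminate the coordinate of type $0$ to obtain $G^\iota=X^\iota\operatorname{diag}(G_{00}^\iota,H^\iota)\,Y^\iota$, with $X^\iota$ and $Y^\iota$ unit lower and upper triangular. By Lemma 3.1, the multipliers of type $e$ are $\widetilde O(L^{-2})$ and those of type $o$ are $O(L^{-1})$. The blocks of $H^\iota$ satisfy the second line of that lemma, except that the last error becomes $O(L^{-1})$.

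Move $[X^0,X^1]$ cyclically inside the determinant, and multiply the first two rows by $[G^0_{00},G^1_{00}]^{-1}$. This gives $u_0=G_{00}^0G_{00}^1\det S(\xi)$ and

$$\mathcal M=\operatorname{diag}\big([G^0_{00},G^1_{00}]^{-1},I\big)+t\operatorname{diag}\big(I_2,[H^0,H^1]\big)\,[Y^0,Y^1]\operatorname{diag}(d_{\rm ev},d_{\rm od})\,[X^0,X^1].$$

Every block coupling even and odd coordinates is $\widetilde O(L^{-1})$. A contribution to the even–even block contains either no such factor or at least two. This proves the estimates for $\mathcal R$.

The pole of $G^0_{00}$ cancels against $\det S(\xi)$ in $u_0$, and only the reciprocal of $G^0_{00}$ enters $\mathcal M$. Hence the identity extends to $s(\xi)=0$. ∎

### 3.2 Selection of the cluster response

The response of one cluster is described by the polynomial

$$f_\delta(t)=\det\big(\operatorname{diag}(0,I_5)+t\operatorname{diag}(1,E)\,\delta_{\rm ev}\big)=\sum_{j=1}^6e_j(\delta)\,t^j.$$

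**Lemma 3.3.** *The map $(e_1,\dots,e_6):\mathbb C^6\to\mathbb C^6$ is proper and has positive degree. Moreover, $e_6$ is a positive multiple of $\delta_0\cdots\delta_5$.*

*Proof.* Describe even vectors by their values $v_0,\dots,v_5$. The form $\operatorname{diag}(0,E^{-1})$ then has a positive semidefinite matrix $S_0$ whose kernel consists of the constant vectors, and

$$f_\delta(t)=\det E\cdot\det\big(S_0+t\operatorname{diag}(\delta_0,2\delta_1,\dots,2\delta_5)\big).$$

All proper principal minors of $S_0$ are positive. So if $\delta$ has exactly $j\ge1$ nonzero entries, then $e_j(\delta)\ne0$. The $e_j$ are therefore homogeneous polynomials whose only common zero is $0$, which makes the map proper. A proper holomorphic self-map of $\mathbb C^6$ has positive degree. ∎

For a polynomial $F(\zeta)$, define

$$\mathcal F_F(k,\zeta)=\det\big([\sigma_0,\sigma_1]+\operatorname{diag}(F,\bar F)\big)=\sigma_0\sigma_1+\tfrac12(\sigma_0+\sigma_1)(F+\bar F)+F\bar F.$$

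This function will describe $\mathcal D$ in the limit $L\to\infty$. Put $\sigma_*=\sigma_1(0)>0$.

**Lemma 3.4.** *There is a monic polynomial $F_*$ of degree six, with $F_*(0)=0$, such that $\mathcal F_*=\mathcal F_{F_*}$ has the following properties.*

*(i) For some $a>0$, its Taylor series at the origin begins with*

$$\tfrac12\sigma_*\big(|k|^4+2a|k|^2\zeta^2+\tfrac14a^2\zeta^4\big).$$

*(ii) For every $R>0$ there is $\vartheta_0\in(0,\pi/16]$ such that $|\mathcal F_*|\gtrsim|k|^4+|\zeta|^4$ whenever $k\in[-\pi,\pi]^2$, $|\zeta|\le R$ and $|\arg\zeta|\le\vartheta_0$.*

*Proof.* The function $1/\sigma_1$ has the symmetries of the square. Its Laplacian is positive, since $\nabla^2|k|^{-4}=16|k|^{-6}$. Hence $\sigma_1=\sigma_*(1-\varrho|k|^2+O(|k|^4))$ with $\varrho>0$. Fix $k_0>0$ such that $\sigma_1\le\sigma_*$ for $|k|\le k_0$.

For a small $\gamma>0$, put $z=\zeta^2$ and

$$b=\gamma^2\Big(\frac{\varrho^2}8-\frac1{\sigma_*}\Big),\qquad g=-\gamma z+bz^2+z^3,\qquad F_*=g+i\sqrt{\gamma\sigma_*}\,\zeta .$$

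Then

$$\mathcal F_*=(\sigma_0+g)(\sigma_1+g)+\gamma\sigma_*z, \tag{3.2}$$

or equivalently

$$\mathcal F_*=\sigma_0(\sigma_1+g)+\gamma(\sigma_*-\sigma_1)z+\big(\sigma_1(bz^2+z^3)+g^2\big). \tag{3.3}$$

Formula (3.3) gives (i) with $a=\gamma\varrho$.

We next show that $\mathcal F_*>0$ for $k\in[-\pi,\pi]^2$ and $z>0$. This is clear from (3.2) if $g\ge0$. If $g<0$, then $z=O(\gamma^{1/2})$ and $g=O(\gamma^{3/2})$. For $|k|\ge k_0$ and small $\gamma$, both factors in (3.2) are then positive. For $|k|\le k_0$, the first two terms of (3.3) are nonnegative, and the third is at least

$$z^2\big(\sigma_1b+\gamma^2+z(\sigma_1-2\gamma(b+z))\big).$$

This is positive for small $\gamma$, because $\sigma_1b+\gamma^2=\gamma^2(1-\sigma_1/\sigma_*+\sigma_1\varrho^2/8)>0$.

Also $\mathcal F_*(k,0)>0$ for $k\ne0$. Thus (ii) holds outside any fixed neighborhood of the origin, by compactness, once $\vartheta_0$ is small. Near the origin it follows by taking the real part of the form in (i). ∎

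### 3.3 Existence of an admissible pattern

**Theorem 3.1.** *For every sufficiently large even $L$, there is an admissible pattern of period $L$ without zeros. It does not depend on $N$ or $\nu$.*

*Proof.* We take $\eta=0$ except where stated otherwise.

*Step 1: Parameters.* Put $t=L^{-1/3}\zeta$, and define $w=w(\delta)\in\mathbb C^6$ by

$$L^2f_\delta(L^{-1/3}\zeta)=F(\zeta):=F_*(\zeta)+\sum_{j=1}^6w_j\zeta^j .$$

Let $\Omega_L=\{\delta:\|w(\delta)\|<1/2\}$. On its closure, $e_j(\delta)=O(L^{-1/3})$ for $j\le5$, and $|e_6(\delta)-1|\le1/2$. By Lemma 3.3, all $|\delta_j|$ are bounded above and away from zero there, uniformly in $L$.

*Step 2: Reduction to a $2\times2$ determinant.* Let $|t|\le(\log L)^{-2}$. The trailing $20\times20$ block of $\mathcal M$ is then $I+o(1)$. Eliminating the odd coordinates leaves $\mathcal M_{\rm ev}+t\,\widetilde O(L^{-2})$. Next eliminate the coordinates of type $e$ and multiply by $L^2$. The result is

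$$\Sigma_L+\operatorname{diag}\big(F(\zeta)(1+O(t)),\ \bar F(\zeta)(1+O(t))\big)+\zeta\,\widetilde O(L^{-1/3}). \tag{3.4}$$

Let $\mathcal F^L(k,\zeta)$ be the determinant of (3.4). Then

$$\mathcal D(k/L,L^{-1/3}\zeta)=u_\delta(k,\zeta)\,\mathcal F^L(k,\zeta), \tag{3.5}$$

where $u_\delta$ has no zeros, is analytic near the origin, is continuous in $\delta$, and has $u_\delta(0,0)>0$.

There is a fixed $R$ such that the terms of order $\zeta^6$ dominate (3.4) for $|\zeta|\ge R$. Therefore

$$\mathcal D(k/L,t)\ne0\qquad\text{for}\quad RL^{-1/3}\le|t|\le(\log L)^{-2}. \tag{3.6}$$

For $|\zeta|\le R$ we have $\mathcal F^L=\mathcal F_F+o(1)$, uniformly in $k\in\mathcal U$ and $\delta\in\overline{\Omega_L}$.

*Step 3: Tuning.* Define $\Phi(w)\in\mathbb C^6$ by replacing $\operatorname{Re}w_j$, for $j=1,2,3$, with the coefficient of $\zeta^j$ in

$$\mathcal F_F(0,\zeta)/\sigma_*=\tfrac12(F+\bar F)+F\bar F/\sigma_* .$$

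This coefficient equals $\operatorname{Re}w_j$ plus a continuous real function of $w_1,\dots,w_{j-1}$. Hence $\Phi$ is a homeomorphism, and $\Phi(0)=0$ by Lemma 3.4(i). By Lemma 3.3, the map $\Phi\circ w$ has nonzero Brouwer degree at $0$ on $\Omega_L$. Its norm on $\partial\Omega_L$ is bounded below independently of $L$.

For $\eta\ge0$, let $\mathcal D_{\delta,\eta}$ be the determinant belonging to $d_{\delta,\eta}$. Define $\Psi_\eta(\delta)$ from $w(\delta)$ in the same way, now using the real parts of the Taylor coefficients of

$$\frac{\mathcal D_{\delta,\eta}(0,L^{-1/3}\zeta)}{\sigma_*\,u_\delta(0,\zeta)} .$$

By (3.1), the first nonzero coefficient of this series is real. Thus $\Psi_\eta(\delta)=0$ implies that $d_{\delta,\eta}$ is tuned.

Step 2 and Cauchy's estimates give $\Psi_0=\Phi\circ w+o(1)$ uniformly. For fixed $L$, also $\Psi_\eta\to\Psi_0$ uniformly as $\eta\to0$. Consequently, for each large $L$ and all sufficiently small $\eta\ge0$, the map $\Psi_\eta$ has a zero in $\Omega_L$. Every zero of $\Psi_0$ satisfies $w=o(1)$ as $L\to\infty$.

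*Step 4: Every zero of $\Psi_0$ gives an admissible pattern.* At such a zero, $\mathcal F^L-\mathcal F_*$ is uniformly $o(1)$. It vanishes to order four at the origin, by (2.3) and (3.5). Since $\mathcal U$ contains a complex ball, the Schwarz lemma yields

$$|\mathcal F^L-\mathcal F_*|=o(1)\,(|k|+|\zeta|)^4\qquad(k\in\mathcal U,\ |\zeta|\le R). \tag{3.7}$$

The coefficients $a_0,a_1,a_2$ are real by (3.1). By (3.7) and Lemma 3.4(i), they are positive, and $a_1^2/a_0$ and $a_2^2/a_0$ tend to 16. Here we use that these ratios are unaffected by rescaling $\xi$ and $t$. This proves (A1).

For (A2), it suffices to take $k\in[-\pi,\pi]^2$. We distinguish three ranges of $|t|$.

*Small $|t|$.* By (3.6), (3.7) and Lemma 3.4(ii), the determinant $\mathcal D$ has no zero with $0<|t|\le(\log L)^{-2}$ and $|\arg t|\le\vartheta_0$.

*Large $|t|$.* In this range we allow any $\eta\ge0$. Suppose that $\operatorname{Re}t>0$ and $(S(\xi)+td)v=0$ with $v\ne0$. Let $v'$ be the restriction of $v$ to the clusters. The real part of the inner product with $v$, and the equations on the clusters, give respectively

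$$v^*S(\xi)v\le|t|\,\|dv'\|\,\|v'\|,\qquad |t|^2\|dv'\|^2\le(\max s)\,v^*S(\xi)v .$$

If $v'=0$, then $v$ lies in the kernel of $S(\xi)$, so it is constant and hence zero. Thus $v'\ne0$, and $|t|\min_j|\delta_j|\le\max s$. It follows that there is no zero with $\operatorname{Re}t>0$ and $|t|\ge t_1$, where $t_1$ is independent of $L$ and $\eta$.

*Intermediate $|t|$.* Let $(\log L)^{-2}\le|t|\le t_1$. Lemma 3.2 and Step 1 give

$$\det\mathcal M=f_\delta f_{\bar\delta}\det\mathcal M_{\rm od}+\widetilde O(L^{-1}),\qquad |f_\delta f_{\bar\delta}|\gtrsim|t|^{12}\ge(\log L)^{-24}. \tag{3.8}$$

Since $xx^T$ has rank one, we can write

$$\det\big(I+t(E'+y\,xx^T)\delta_{\rm od}\big)=U_+(t)+yV_+(t).$$

Define $U_-$ and $V_-$ likewise from $\bar\delta$, and put $p_\pm=U_\pm+\ell V_\pm$. The matrix determinant lemma gives

$$\det\mathcal M_{\rm od}=p_+p_-\det\big(I_2+\Xi\operatorname{diag}(V_+/p_+,\ V_-/p_-)\big).$$

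The polynomials $p_\pm$ satisfy $p_\pm(0)=1$ and have at most ten roots together. Choose $\vartheta\in[-\vartheta_0,\vartheta_0]$ at distance at least $\vartheta_0/11$ from the arguments of these roots. On the ray $\arg t=\vartheta$, each root $r$ satisfies $|1-t/r|\ge\sin(\vartheta_0/11)$. Hence $|p_\pm|\gtrsim1$ there. As $U_\pm=O(1)$, we obtain

$$V_\pm/p_\pm=(1-U_\pm/p_\pm)/\ell=O(1/\log L).$$

Therefore $|\det\mathcal M_{\rm od}|\gtrsim1$ on this part of the ray, and (3.8) shows that $\det\mathcal M\ne0$. This completes the proof of (A2).

*Step 5: Removing the zeros of the pattern.* Fix a large $L$. Choose positive $\eta\to0$ and zeros $\delta(\eta)$ of $\Psi_\eta$ that converge to a zero $\delta(0)$ of $\Psi_0$. All these patterns are tuned. So their determinants differ from the limiting determinant by $o(1)(|\xi|+|t|)^4$ for $\xi\in[-\pi/L,\pi/L]^2$ and $|t|\le t_1$.

On the ray of Step 4, the limiting determinant is bounded below in modulus by a multiple of $(|\xi|+|t|)^4$. This follows from (2.3), (A1), (A2) and compactness. Thus (A2) persists for $|t|\le t_1$, and the range $|t|\ge t_1$ was treated for all $\eta$. Condition (A1) persists by continuity and (3.1). For small $\eta>0$ in the sequence, the pattern is therefore admissible and has no zeros. ∎

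## 4 Convergence analysis of the preconditioned GMRES method

Fix an admissible pattern $d$ without zeros, and let its period $L$ divide $N$. From now on constants may depend on $d$.

Extend $Z=\Delta_d^{-1}S$ to all $2N$-periodic functions by means of $d$ and $s_h$. By the *blocks* of $Z$ we mean its restrictions to the fibers (2.2) with $\xi\ne0$, and to the functions in the fiber $\xi=0$ that are odd in both variables. These invariant subspaces are mutually orthogonal, and their sum contains all odd extensions.

**Lemma 4.1.** *There are $t_0\in(0,1/4]$ and $c_1,c_2>0$ with $c_1t_0\le1/10$, and a compact set $\mathcal K_1$ disjoint from the closed ray $\{re^{i\vartheta}:r\ge0\}$, with the following property. For large $N$, every $t$ within distance $h^2$ of an eigenvalue of a block of $-Z$ satisfies*

$$|t|\ge2c_2h\qquad\text{and}\qquad t\in\mathcal K:=\{|t|\le t_0,\ |\operatorname{Re}t|\le c_1|t|^2\}\cup\mathcal K_1 .$$

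*Proof.* The matrix $S(0)$ is positive definite on odd functions, so the block at $\xi=0$ has no small eigenvalues. Let $t$ be a small eigenvalue of a block with $\xi\ne0$. Then $\xi$ is small, because $\lambda_{\min}(S(\xi))\le|t|\max|d|$. Also $|\xi|\ge\pi h$. Lemma 2.1 and (2.3) give

$$(1+\theta)|\xi|^4+(a_1\xi_1^2+a_2\xi_2^2)t^2+a_0t^4=O\big((|\xi|+|t|)^5\big),\qquad\theta=\frac{\nu h^4}{|\xi|^4}\in[0,1].$$

This forces $|t|\asymp|\xi|$. Divide by $|\xi|^4$. By (A1), the left side becomes a quartic in $t/|\xi|$ with four purely imaginary, uniformly separated roots. Hence $t/|\xi|$ lies within $O(|\xi|)$ of the imaginary axis. We conclude that $|\operatorname{Re}t|\lesssim|t|^2$ and $|t|\gtrsim h$. Both inequalities survive a displacement by $h^2$. This determines $c_1$ and $c_2$, after which we choose $t_0$ small.

The eigenvalues with $|t|\ge t_0/2$ lie within $o(1)$ of the compact set

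$$\{t:\ |t|\ge t_0/4,\ \mathcal D(\xi,t)=0\text{ for some real }\xi\}.$$

By (A2), this set misses the closed ray. Let $\mathcal K_1$ be a small closed neighborhood of it. ∎

**Theorem 4.1.** *Let $d$ be an admissible pattern without zeros, with period $L$ dividing $N$. For inexact RGSS-II with $\Delta=\Delta_d$ and every $0<\varepsilon\le1/2$,*

$$\mathrm{IT}(\varepsilon)\lesssim N\log(N/\varepsilon),$$

*where the constant depends only on $d$ and $\nu$.*

*Proof.* By finite termination, we may assume that $N$ is large. We first construct a polynomial $W$, independent of $N$, such that

$$W(0)=1,\qquad |W(t)|\le e^{-c_3|t|^2}\quad(t\in\mathcal K) \tag{4.1}$$

for some $c_3>0$.

For small $\rho>0$, the open disc $|t-\rho|<\rho$ misses $\mathcal K$. It meets the open ray $\arg t=\vartheta$, which also misses $\mathcal K$. Hence the pole of $\varphi(t)=(1-2t/\rho)^{-1}$ lies in the unbounded component of $\mathbb C\setminus\mathcal K$. On $\mathcal K$ we have $2\rho\operatorname{Re}t\le|t|^2$, and so

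$$|\varphi(t)|\le(1+2|t|^2/\rho^2)^{-1/2}\le1-2c_3|t|^2$$

for small $c_3$. Now $\varphi(t)=1+2t/\rho+4t^2\varphi(t)/\rho^2$. By Runge's theorem, the last $\varphi$ can be replaced by a polynomial that approximates it arbitrarily well on $\mathcal K$. This gives (4.1).

Put $\chi=c_2h$, and let $T_n$ be the Chebyshev polynomial of degree $n$. We claim that

$$\big|T_n\big(1+2(t^2+\chi^2)\big)\big|\le e^{c_4n|t|^2}\qquad(t\in\mathcal K,\ |t|\ge2\chi). \tag{4.2}$$

This is clear on $\mathcal K_1$, where $|t|\asymp1$. On the other part of $\mathcal K$, write $y^2=t^2+\chi^2$. Then $\operatorname{Re}y^2\le-|t|^2/2$ and $|\operatorname{Im}y^2|\lesssim|t|^3$, so $|\operatorname{Re}y|\lesssim|t|^2$. Since $|y|\le1/2$, also $|\operatorname{Re}\operatorname{arsinh}y|\lesssim|t|^2$. The identity $T_n(1+2y^2)=\cosh(2n\operatorname{arsinh}y)$ proves (4.2).

Fix an integer $J\ge c_4/c_3$, and define

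$$q(t)=W(t)^{Jn}\,\frac{T_n(1+2(t^2+\chi^2))}{T_n(1+2\chi^2)} .$$

This polynomial has degree $O(n)$ and satisfies $q(0)=1$. By (4.1), (4.2) and Lemma 4.1, we have $|q|\le2e^{-n\chi}$ within distance $h^2$ of the eigenvalues of each block of $-Z$.

Each block has order at most $L^2$ and bounded norm. By Cramer's rule, its resolvent is $O(h^{-2L^2})$ at distance $h^2$ from its spectrum. Cauchy's formula therefore gives $\|q(-Z)\|\lesssim N^{2L^2}e^{-c_2n/N}$.

Finally, take the residual polynomial $(1-z)q(-z)$. Since $S\Delta_d^{-1}=\Delta_dZ\Delta_d^{-1}$ and $\kappa(\Delta_d)\lesssim1$, formula (2.1) yields

$$\|(I-\mathcal T)\,q(-\mathcal T)\|\lesssim N^{2L^2+4}e^{-c_2n/N}.$$

The right side is at most $\varepsilon$ for some $n\lesssim N\log(N/\varepsilon)$. ∎

**Remark 4.1.** Only the properties of $s$ listed at the start of Section 2 were used to construct $d$ and to bound $q(-Z)$. The same conclusion therefore holds for diagonally preconditioned GMRES applied to the square of the five-point Dirichlet Laplacian, which models a simply supported plate.

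## 5 Lower bounds for the number of iterations

### 5.1 Arbitrary diagonals

The preconditioner contains the dense matrix $M^{-1}$, so the usual locality argument does not apply directly. We use exponential weights in the manner of Combes and Thomas [5].

**Theorem 5.1.** *Fix $\alpha,\beta\ge0$. Let $\Delta$ be any complex diagonal matrix with $\Gamma^{-1}\le|\Delta_{pp}|\le\Gamma$. For large $N$, the preconditioner (1.2) satisfies*

$$\mathrm{IT}(1/2)\gtrsim\frac N{\log(N\Gamma)},$$

*where the constant depends only on $\alpha$, $\beta$ and $\nu$.*

*Proof.* We first choose the right-hand side. As $h\to0$, the function $h^{-2}(\varkappa/\mu)(i\theta h,\pi h)$ tends locally uniformly to $\pi^2-\theta^2$. By Hurwitz's theorem, it equals $i\sqrt\nu$ at some $\theta_h\to(\pi^2-i\sqrt\nu)^{1/2}$. The grid function

$$v(p)=\sinh(\theta_hhp_1)\sin(\pi hp_2)$$

vanishes on three sides of the square. It therefore satisfies $Kv=i\sqrt\nu Mv$ at all interior nodes with $p_1<N-1$.

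Put $\mathbf y=\operatorname{Re}(iv/\sqrt\nu,\,-v,\,v)$. Substitution shows that $\mathcal B^T\mathbf y$ is supported on the column $p_1=N-1$. Let $\mathbf b$ equal $\mathbf y$ on $p_1\le(1-a)N$ and vanish elsewhere. The vector $\mathbf y$ samples functions that converge uniformly to a nonzero continuous function. Hence $\|\mathbf b\|\ge\frac34\|\mathbf y\|$ for a small fixed $a>0$.

Let $\mathcal W$ denote multiplication by $e^{c_0p_1}$, with a small fixed $c_0>0$. We have $\lambda_{\min}(M)\ge h^2/9$ and $\|\mathcal WM\mathcal W^{-1}-M\|\lesssim c_0h^2$. Thus the symmetric part of $\mathcal WM\mathcal W^{-1}$ is at least $h^2/18$. This bounds the conjugates of $M^{-1}$ and $(I+\beta M)^{-1}$ by $18h^{-2}$ and $1$. From (1.2) and the block factorization of $\mathcal B$, we obtain

$$\|\mathcal W\widetilde{\mathcal P}^{-1}\mathcal W^{-1}\|,\quad\|\mathcal W\mathcal T\mathcal W^{-1}\|,\quad\|\mathcal T^{-1}\|\ \le\ \Lambda:=(N\Gamma)^{c_5}$$

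for a constant $c_5\ge1$.

Let $\phi$ be the GMRES residual polynomial after $n\ge1$ steps. If $|r|<1/(2\Lambda)$, then $\|(I-\mathcal T/r)\mathbf z\|\ge\|\mathbf z\|$ for all $\mathbf z$. Such a root can be deleted from $\phi$ without increasing the residual. We may therefore assume that the absolute values of the coefficients of $\phi$ sum to at most $(1+2\Lambda)^n$.

The iterate is $\mathbf u_n=\widetilde{\mathcal P}^{-1}\psi(\mathcal T)\mathbf b$, where $\psi(z)=(1-\phi(z))/z$. Hence $\|\mathcal W\mathbf u_n\|\le\Lambda^{3n}\|\mathcal W\mathbf b\|$. In particular, the restriction of $\mathbf u_n$ to the column $p_1=N-1$ has norm $O(\Lambda^{3n}e^{-c_0aN})\|\mathbf b\|$. Since $\|\mathcal B\|\lesssim1$,

$$\frac{\|\mathbf b-\mathcal B\mathbf u_n\|}{\|\mathbf b\|}\ge\frac{|\mathbf y^T\mathbf b-(\mathcal B^T\mathbf y)^T\mathbf u_n|}{\|\mathbf y\|\,\|\mathbf b\|}\ge\frac34-O\big(\Lambda^{3n}e^{-c_0aN}\big).$$

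For large $N$, this exceeds $1/2$ whenever $n\le c_0aN/(6\log\Lambda)$. ∎

**Corollary 5.1.** *Fix $b>2$ and $0<\varepsilon\le1/2$. Let $\mathrm{IT}_{\min}$ be the least value of $\mathrm{IT}(\varepsilon)$ for inexact RGSS-II over all complex diagonal matrices with $N^{-b}\le|\Delta_{pp}|\le N^b$. As $N\to\infty$ through powers of two,*

$$\frac{\sqrt m}{\log m}\ \lesssim\ \mathrm{IT}_{\min}\ \lesssim\ \sqrt m\,\log m .$$

*Proof.* Take $L$ to be a power of two in Theorem 3.1, and apply Theorems 4.1 and 5.1. ∎

**Remark 5.1.** The counts reported in [1] concern particular right-hand sides on three grids. Theorem 5.1 shows that a bounded count cannot hold for all right-hand sides as $N\to\infty$, however a polynomially bounded diagonal is chosen.

### 5.2 Real periodic diagonals

The next theorem shows that complex entries are necessary in Theorem 4.1. Its proof combines the greedy approximation of Bambah and Chowla [2] with the standard use of Lagrange weights in worst-case bounds [9, 11].

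**Theorem 5.2.** *Let $d$ be a fixed real pattern without zeros, with period dividing $N$. Then inexact RGSS-II with $\Delta=\Delta_d$ satisfies $\mathrm{IT}(1/2)\gtrsim N^{3/2}$.*

*Proof.* We use Lemma 2.1 with $s_h$. Substitute $t=-y^2/\langle d\rangle$ if $\langle d\rangle\ne0$, and $t=y$ otherwise. In both cases the eigenvalue equation near the origin becomes

$$y\,g_h(\xi,y)=\pm\sqrt{s_h(\xi)},$$

where $g_h\asymp1$ is real, even in each $\xi_j$, and analytic with bounds independent of $h$. For $\pi h\le\xi_1,\xi_2\le c$, with $c<\pi/L$ small, we have $\sqrt{s_h}\asymp|\xi|^2$ and $\partial_j\sqrt{s_h}\asymp\xi_j$. The implicit function theorem gives two real solutions $y_\pm(\xi)$ with

$$\pm y_\pm\asymp|\xi|^2,\qquad\pm\partial_jy_\pm\asymp\xi_j .$$

Put $Y_\pm(i,j)=h^{-2}|y_\pm(\pi hi,\pi hj)|$. Let $X$ lie between a large constant and a small multiple of $N^2$. Choose the largest integer $i$ of a prescribed parity with $Y_\pm(i,1)\le X$. The deficit is $O(X^{1/2})$. Then choose the largest integer $j$ with $Y_\pm(i,j)\le X$. We have $j\lesssim X^{1/4}$, so the remaining deficit is $O(X^{1/4})$.

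Apply this with even $i$ for the sign $+$ and odd $i$ for the sign $-$. For a large constant $H$, we obtain solutions

$$y_l=h^2x_l(1+\epsilon_l),\qquad x_l=H\operatorname{sgn}(l)\,|l|^{4/3},\qquad|\epsilon_l|\lesssim\frac{H^{-3/4}}{|l|},$$

for $1\le|l|\le n$, where $n\asymp N^{3/2}$. They are distinct and belong to distinct frequencies $\xi$.

Antisymmetrizing a fiber eigenvector over the two reflections gives an eigenvector $z_l$ of $\Delta_d^{-1}S$, which can be taken real. By (2.1), $(0,0,\Delta_dz_l)$ is an eigenvector of $\mathcal T$. Let $\mathbf z_l$ be its normalization and $\lambda_l$ its eigenvalue. The $\mathbf z_l$ are orthonormal, because they lie in disjoint sets of fibers.

We now bound the weights $w_l=\prod_{i\ne l}|1-y_l/y_i|^{-1}$. For the nodes $x_l$, the product equals

$$2\prod_{1\le i\le n,\ i\ne|l|}\big|1-(|l|/i)^{8/3}\big|.$$

Each factor is at least $|1-l^2/i^2|$, and at least $2^{2/3}$ times this if $i\le|l|/2$. The product formula for the sine gives $\prod_{1\le i\le n,\,i\ne|l|}|1-l^2/i^2|\ge1/2$. Hence the displayed product is $\gtrsim2^{|l|/3}$.

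Passing from the $x_i$ to the $y_i$ changes the factor with index $i$ by a relative amount

$$O(H^{-3/4})\,\frac{|x_l|}{|x_i-x_l|}\Big(\frac1{|i|}+\frac1{|l|}\Big).$$

For large $H$ these amounts are at most $1/2$, and their sum is $O(\log(2|l|))$. Thus $w_l\lesssim|l|^{O(1)}2^{-|l|/3}$, and $\sum_lw_l\lesssim1$.

Take $\mathbf b=\sum_lw_l^{1/2}\mathbf z_l$. Let $\phi$ have degree less than $n$, with $\phi(0)=1$. As a polynomial in $y$, the function $\phi(-t)$ has degree less than $2n$. Lagrange interpolation and the Cauchy–Schwarz inequality give

$$1\le\sum_lw_l|\phi(\lambda_l)|\le\|\mathbf b\|\,\|\phi(\mathcal T)\mathbf b\| .$$

Since $\|\mathbf b\|^2=\sum_lw_l\lesssim1$, the relative residual exceeds $2^{-J}$ for a fixed integer $J$. Hence $\mathrm{IT}(2^{-J})\ge n$. Comparison with restarted GMRES gives $\mathrm{IT}(2^{-J})\le J\cdot\mathrm{IT}(1/2)$, which completes the proof. ∎

## 6 Concluding remarks

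For Poisson control on dyadic grids of the unit square, the best worst-case iteration count of inexact RGSS-II is $\sqrt m$ up to logarithmic factors, among diagonals with polynomially bounded entries and inverse entries. A single periodic complex diagonal attains this order, although no diagonal improves the order of the condition number. Real reflection-symmetric periodic diagonals need at least order $m^{3/4}$ iterations.

These results are asymptotic and assume exact arithmetic. The period and the constant in Theorem 4.1 may be very large, and we make no claim about practical grid sizes. Theorem 5.2 does not cover nonperiodic real diagonals, including the incomplete Cholesky based diagonal of [1]; for these we have only Theorem 5.1. It remains open whether an admissible pattern of small period exists, and whether a nonperiodic real diagonal can attain the order $m^{1/2+o(1)}$.
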